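# How much of an opponent must drift exploration revisit?

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent that best responds sees only a small part of its opponent's strategy, so a profitable switch can go unnoticed. R-max# answers this by revisiting every state. We ask how much revisiting is necessary when the opponent reacts deterministically to the agent's last $h$ actions. For every bimatrix game and every non-degenerate current strategy, we show that the optimal regret against one switch in $T$ rounds has order $\sqrt{W_hT}$ for large $h$ and $T$, where $W_h$ is an explicit sum over action words. The bounds match up to constant factors. In the iterated prisoner's dilemma there are $2^h$ states, while $W_h$ has order $2^h/h$ against Tit-for-Tat, $2^h/h^{3/2}$ against Tit for Two Tats and $(1.88\ldots)^h/h^{5/2}$ against Tit for Three Tats. We also find the minimax regret with many switches, which every deterministic agent misses by a factor of order $\sqrt h$. Finally, against strategies such as Bully and Tit-for-Tat, knowing only an upper bound $\bar h$ on the memory costs a factor $\Theta(\log^*\bar h)$.

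**Keywords** Drift exploration · Switching strategies · Repeated games · Bounded memory · Regret

## 1 Introduction

An agent facing a constant defector in the prisoner's dilemma should defect. If the opponent then changes to Tit-for-Tat, nothing that the agent observes will change, although cooperation has become profitable. Hernandez-Leal, Zhan, Taylor, Sucar and Munoz de Cote [9] discuss this effect under the name *shadowing* and propose *drift exploration* as the remedy. Their algorithm, R-max#, forgets each state-action pair after a fixed time and returns to it.

This becomes expensive as the history in the state grows. With $k$ actions and $h$ remembered rounds there are $k^h$ states, and a switch could affect any one of them. However, the agent does not need to notice every switch quickly. It needs to notice a switch at a speed proportional to what the switch is worth. How much drift exploration does that require?

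We give three results.

1. We determine the optimal regret against one switch, up to constant factors, for each game and each current strategy (Theorem 1). Against a forgiving opponent, the saving over a full revisit is exponential in $h$.
2. We determine the minimax regret against $L$ switches, for randomized and for deterministic agents (Theorem 2).
3. We describe the guarantees that are available when the right history length is not supplied by an expert (Theorem 3).

Section 2 reviews related work and Sect. 3 gives the model. Section 4 presents the exploration strategy, which Sect. 5 proves optimal. Section 6 treats the prisoner's dilemma, repeated switches and unknown memory. Section 7 concludes.

## 2 Related work

### 2.1 Switching bandits and MDPs

Garivier and Moulines [7] showed that switches force regret of order $\sqrt T$ in bandits, by placing a change in a poorly explored interval. Our lower bounds use their idea. Auer et al. [2] obtain near-optimal rates without knowing the number of switches. Lattimore [11] studies which vectors of bandit regret guarantees can hold together, and Theorem 3 is a statement of that kind.

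Changing Markov decision processes (MDPs) are treated in [10,16]. Recently, Gerogiannis et al. [8] gave nearly matching minimax bounds for piecewise-stationary episodic MDPs, under reachability and separation conditions. Their tabular method probes all state-action pairs. These results allow noise, which ours do not. However, their tabular bounds are governed by the size of the state space and do not distinguish one current model from another.

### 2.2 Deterministic MDPs

Ortner [14] learns in deterministic MDPs by choosing among cycles. Tranos and Proutiere [15] give an instance-dependent lower bound as an optimization problem, which simplifies when the cycles are disjoint. Both consider stationary environments. Our state graph is the de Bruijn graph, whose cycles overlap heavily, and this overlap is the main difficulty in our upper bound. The partition of this graph into the cycles of word rotations is classical [13].

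### 2.3 Bounded memory opponents

Our model is the adversary induced MDP of Banerjee and Peng [3], with deterministic responses. Chakraborty and Stone [6] address unknown memory length, and Arora et al. [1] study policy regret against bounded memory. Blocki et al. [4] use de Bruijn words to traverse the states of such games.

The closest bound we know is due to Malik et al. [12, Counterexample 2]. They hide one rewarding word in a stationary memory-$h$ adversary and obtain a lower bound of about $\min\{2^h,T\}/h$. Thus a factor $1/h$ has already appeared in a lower bound. We show that this saving is attainable against every switch, including those that alter many states, and we find the correct order for each current strategy.

## 3 Background

The agent has a set $\mathcal A$ of $k\ge2$ actions, the opponent has a finite set $\mathcal B$, and the agent's payoff $u:\mathcal A\times\mathcal B\to[0,1]$ is known. A *memory-$h$ strategy* is a map $\theta:\mathcal A^h\to\mathcal B$. In round $t$ the state is the word $s_t=a_{t-h}\cdots a_{t-1}$ of the agent's last actions. The opponent plays $b_t=\theta_t(s_t)$, which the agent observes. The actions before round 1 are arbitrary and known. A strategy of shorter memory is also a memory-$h$ strategy.

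The sequence $\theta_1,\dots,\theta_T$ is fixed before play. A *switch* is a round with $\theta_t\ne\theta_{t-1}$.

### 3.1 Playing against a stationary opponent

The *value* $v(\theta)$ is the largest mean payoff of a periodic action sequence against $\theta$. Let $\varphi(s)$ be the supremum of $\sum_t(u(a_t,b_t)-v(\theta))$ over finite plays from $s$, including the empty play. Any play can be closed into a cycle in $h$ more rounds, so $0\le\varphi\le h$. If action $a$ leads from $s$ to $s'$, its *gap* is

$$\Delta(s,a)=v(\theta)+\varphi(s)-u(a,\theta(s))-\varphi(s')\ge0 .$$

Against $\theta$ we therefore have

$$\sum_{t=i}^{j}\big(v(\theta)-u(a_t,b_t)\big)=\sum_{t=i}^{j}\Delta(s_t,a_t)+\varphi(s_{j+1})-\varphi(s_i).\tag{1}$$

The left side is always at least $-h$. It is at most $h$ along an optimal cycle, where all gaps vanish.

A *de Bruijn word* contains every word of length $h$ exactly once. Playing it reveals a stationary strategy in $k^h+h$ rounds.

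### 3.2 Regret

The regret of an agent is

$$\mathbb E\sum_{t=1}^T\big(v(\theta_t)-u(a_t,b_t)\big).$$

By (1), this is the loss relative to an agent that knows all switches, up to $O(h)$ per stationary segment.

Let $R_h(\theta,T)$ be the minimax regret when the opponent starts with the known strategy $\theta$ and may switch once, at any time, to any memory-$h$ strategy. The agent knows $h$ and $T$ and may randomize.

## 4 Selective drift exploration

Fix the current strategy $\theta$, with memory $h_0$ and value $v<\max u$. Its potential $\varphi$ and gaps $\Delta$ are computed with memory $h_0$, so they are bounded independently of $h$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

### 4.1 Where a gain can hide

Let $w(a)=\max_bu(a,b)$ be the optimistic payoff of $a$. The *excess* of a word $z$ is $\xi(z)=\sum_i(w(z_i)-v)$.

A *necklace* is the set of rotations of a word $z\in\mathcal A^h$. Repeating $z$ keeps the state in its necklace, and the next action is always the first letter of the state. Let $\theta_z$ agree with $\theta$ outside this necklace, and on it give the response that is best for the agent's next action. Then

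$$v(\theta_z)\ge v+\xi(z)/h .\tag{2}$$

Different necklaces are disjoint, and most have $h$ elements. Adding up the gains that they can hide suggests the quantity

$$W_h=\frac1{h^2}\sum_{z\in\mathcal A^h}\xi(z)_+ .$$

Let $\bar w$ be the average of $w$ over $\mathcal A$. We call $\theta$ *low*, *critical* or *high* according as $v<\bar w$, $v=\bar w$ or $v>\bar w$.

Consider the softmax distribution $p(a)\propto e^{\beta w(a)}$. In the high case, choose $\beta>0$ so that $\sum_ap(a)w(a)=v$. Otherwise take $\beta=0$. Let $H>0$ be the entropy of $p$ in nats. With independent letters drawn from $p$, the word $z$ has probability $e^{-hH+\beta\xi(z)}$. Hence, for any function $F$,

$$\sum_{z\in\mathcal A^h}F(z)=e^{hH}\,\mathbb E_p\big[Fe^{-\beta\xi}\big].\tag{3}$$

### 4.2 The algorithm

In the low case let $\psi\equiv1$. Otherwise let

$$\psi(z)=\min\big\{e^{2\alpha\xi(z)/\sigma},\,e^{\alpha\xi(z)/(2\sigma)}\big\},\qquad(\sigma,\alpha)=\begin{cases}(\sqrt h,1)&\text{critical,}\\(1,\beta)&\text{high.}\end{cases}$$

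Put $\Psi=\sum_z\psi(z)$ and $\pi=\psi/\Psi$.

A *burst* draws its first $h$ actions from $\pi$. Each later action is drawn from the conditional law, under $\pi$, of the last letter given the preceding $h-1$. Since $\pi$ is invariant under permuting positions, every window of $h$ actions in the burst has law $\pi$. In the low case a burst is uniformly random play.

A small set $\mathcal E$ of *exceptional* states, given in Definition 2, is checked separately.

**Algorithm 1** (input: model $\theta$, memory $h$, probing rate $\rho$)

1. Steer to an optimal cycle of the model in $h$ rounds and follow it.
2. After each round on the cycle, start a *probe* with probability $\rho$. With equal probabilities, a probe plays a burst of length $2h$ or a uniformly random word of $\mathcal E$. Then return to step 1.
3. Whenever an observation contradicts the model, play a de Bruijn word, replace the model by the recorded responses and return to step 1. Keep $\pi$ and $\mathcal E$ unchanged.

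### 4.3 Running example

Tit for Three Tats defects only after three consecutive defections. The best response repeats $\mathsf{DDC}$, and it never reveals a switch to unconditional cooperation.

Suppose the agent sweeps through all states every $\tau$ rounds, which is the idea behind R-max#. It loses order $2^hT/\tau$ on sweeps and order $\tau$ on that switch, so its regret is at least of order $\sqrt{2^hT}$.

Most of those states contain about $h/2$ cooperations. Even if all were returned, that is too much cooperation to beat $\mathsf{DDC}$. The bursts of Algorithm 1 instead stay among states with $h/3+O(1)$ cooperations.

## 5 The cost of drift exploration

We make two assumptions on $\theta$.

1. There is room for improvement: $v<\max u$.
2. Exploration is not free: some periodic action sequence earns less than $v$.

If the first fails, probing is unnecessary. If the second fails, the agent can traverse all states forever at no cost. In both cases the regret is $O(k^h)$ for all $T$.

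From now on $c,C>0$ are constants depending only on the game and on $\theta$, and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. We take $h\ge h_1$, where $h_1$ is a sufficiently large constant.

**Theorem 1** *Under assumptions 1 and 2, for $h\ge h_1$ and $T\ge k^{2h}$,*

$$R_h(\theta,T)\asymp\sqrt{W_hT},\qquad W_h\asymp\begin{cases}k^h\,h^{-1}&\text{if }\theta\text{ is low,}\\k^h\,h^{-3/2}&\text{if }\theta\text{ is critical,}\\e^{hH}h^{-5/2}&\text{if }\theta\text{ is high.}\end{cases}$$

*Algorithm 1 attains this order. In the high case $e^H<k$.*

We first outline the argument. Lemmas 1 and 2 give the lower bound using only the switches $\theta_z$. The upper bound must handle all switches, whose profitable cycles can be exponentially long and can reuse rewards that $\theta$ already offered. Lemma 4 shows that a switch of gain $G$ alters either an exceptional state or a group of nearby states of $\pi$-mass at least $cG/W_h$. Lemmas 3 and 5 show that a probe finds these states often enough.

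**Definition 1** Let $m=\lfloor h/4\rfloor$. A word of length $h$ is *repetitive* if some subword of length $m$ occurs in it at two positions. It is *costly* if the gaps of its last $h-h_0$ actions sum to at least $c_0h$, where $c_0>0$ is a small constant fixed in Lemma 1. Its *cells* are its consecutive disjoint subwords of length $h_0+1$, taken from the left.

Each letter of a second occurrence is determined by earlier letters. Therefore

$$\mathbb P_p(\text{repetitive})\le h^2\big(\max_ap(a)\big)^m\le e^{-ch}.\tag{4}$$

**Lemma 1** *The quantity $W_h$ has the order stated in Theorem 1. In the critical and high cases, $\Psi\le Ch^2W_h/\sigma$.*

*Moreover, there are $G_h\ge1/h$ and a family $\mathcal F_h$ of $N_h$ necklaces with $N_hG_h\ge cW_h$. Each consists of $h$ distinct costly words of excess at least $hG_h$. In the low case $G_h$ is a constant.*

*Proof* Under $p$, the excess is a sum of $h$ independent, identically distributed, bounded variables. In the critical and high cases they have mean zero, and they have positive variance by assumption 1. We apply (3) in each case.

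*Low.* Always $\xi\le h$, and at least half of all words have $\xi\ge hG_h$ for $G_h=(\bar w-v)/2$.

*Critical.* We have $\mathbb E_p\xi_+\le\sqrt h$, and $\mathbb P_p(\xi\ge\sqrt h)\ge c$ by the central limit theorem. Take $G_h=h^{-1/2}$. Hoeffding's lemma gives $\Psi\le k^h\,\mathbb E_pe^{\xi/(2\sqrt h)}\le Ck^h$.

*High.* By the Berry–Esseen theorem, $\xi$ lies in any unit interval with probability at most $C/\sqrt h$. It also lies in $[1,K_0]$ with probability at least $c/\sqrt h$, for a large constant $K_0$. The functions $\xi_+e^{-\beta\xi}$ and $\psi e^{-\beta\xi}$ decay exponentially in $|\xi|$. Hence $\sum_z\xi(z)_+$ and $\Psi$ are at most $Ce^{hH}/\sqrt h$, and at least $ce^{hH}/\sqrt h$ words have $\xi\ge1$. Take $G_h=1/h$.

This proves the estimates for $W_h$ and $\Psi$. It also shows that at least $chW_h/G_h$ words have excess at least $hG_h$.

By assumption 2, some word of length $h_0+1$ ends in a positive gap. Outside an event of probability $e^{-ch}$, at least $ch$ cells equal this word and the whole word is not repetitive. By (3), discarding that event removes at most $e^{hH-ch}$ words of positive excess, which is negligible.

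A rotation breaks at most one cell, so all rotations of a remaining word are costly for a suitable $c_0$. They are distinct, because a word with a period of at most $h/2$ is repetitive. The necklaces of the remaining words form $\mathcal F_h$. □

**Lemma 2** *Suppose an agent has regret $R_0$ without a switch, and regret at most $R\ge R_0$ against every single switch to memory $h$. Let $\tau=\lceil2(R+3h)/G_h\rceil$. In the play without a switch:*

1. *Each necklace of $\mathcal F_h$ is visited in each interval of $\tau$ rounds with probability at least $1/2$.*
2. *The union $U$ of the intervals $[t-h,t]$ with $s_t$ costly satisfies $\mathbb E|U|\le C(R_0+h)$.*

*This also holds when the initial state is random.*

*Proof* Let $q$ be the probability that the necklace of $z$ is not visited in a given interval. Let the opponent switch to $\theta_z$ at the start of that interval. The two plays coincide until the first visit, so the probability of no visit is still $q$. By (1) and (2), applied before, during and after the interval, the regret is at least $qG_h\tau-3h$. Hence $q\le1/2$.

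For the second part, choose a minimal subfamily of the intervals covering $U$. It covers no round more than twice, and each interval in it has total gap at least $c_0h$. So $|U|$ is at most $C$ times the sum of all gaps. Rounds before round 1 contribute at most $Ch$, and (1) bounds the expected remainder by $R_0+h_0$. □

We next define the exceptional states. Choose $a^*$ with $w(a^*)=\max u$. A *mark* of a word is the last position of a cell consisting entirely of $a^*$. At a mark, $\theta$ pays the agent at most $v$, since it pays the same amount to an agent that plays $a^*$ forever.

A word is *$x$-regular* if both of the following hold.

- (R1) Every interval of $J$ positions contains at least $c_1J-x$ marks.
- (R2) If the word is cut after each mark, the vector $\gamma$ of piece lengths satisfies $\|\gamma\|_2\le C_1\sqrt h+x$.

For suitable constants $c_1,C_1>0$ and all $x\ge0$,

$$\mathbb P_p(\text{not }x\text{-regular})\le Ch^2e^{-cx}.\tag{5}$$

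For (R1), this is a Chernoff bound for the independent cells and a union bound over intervals. For (R2), the lengths are dominated by at most $h+1$ variables $C(1+\eta_j)$, with $\eta_j$ independent standard exponentials. Every function $f$ of such variables that is 1-Lipschitz in the Euclidean norm satisfies $\mathbb P(f\ge\mathbb Ef+x)\le Ce^{-cx}$, with absolute constants [5]. We apply this to $\|\eta\|_2$, whose mean is at most $\sqrt{2(h+1)}$.

**Definition 2** In the low case, $\mathcal E$ is the set of repetitive words. Otherwise, for a large constant $K$, it is the set of words $z\in\mathcal A^h$ satisfying at least one of the following.

- (E1) $\xi(z)\ge K\sigma\log h$.
- (E2) The word is not $x$-regular for $x=K(\log h+\beta\xi(z)_-)$.
- (E3) $\beta\xi(z)\ge-\log h$, and the word is repetitive or has a suffix of excess greater than $h^{0.6}$.

**Lemma 3** *For large enough $K$, we have $|\mathcal E|\le e^{hH}h^{-4}\le CW_h/h$.*

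*Proof* The low case follows from (4). Otherwise, by (3), it suffices to show that each condition contributes $o(h^{-4})$ to $\mathbb E_p[e^{-\beta\xi};\mathcal E]$.

Condition (E1) contributes at most $h^{-\beta K}$ in the high case. In the critical case it contributes at most $e^{-c\log^2h}$, by Hoeffding's inequality.

For (E2), split according to the integer part $j$ of $\beta\xi_-$. By (5), the contribution is at most $\sum_{j\ge0}e^{j+1}Ch^2e^{-cK(\log h+j)}$, which is $o(h^{-4})$ for large $K$.

Condition (E3) contributes at most $h\big(e^{-ch}+he^{-ch^{0.2}}\big)$, by (4) and Hoeffding's inequality. □

The next lemma is the main step. Let $\theta'$ be any memory-$h$ strategy with $G=v(\theta')-v>0$. Fix a periodic sequence $(a_t)_{t\in\mathbb Z}$ that is optimal against $\theta'$. Call round $t$ *changed* if $\theta'(s_t)\ne\theta(s_t)$.

**Lemma 4** *Suppose no changed round has its state in $\mathcal E$. Then some interval of $m$ rounds contains a set $X$ of changed rounds, with non-repetitive states, such that*

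$$\sum_{t\in X}\pi(s_t)\ge cG/W_h .$$

*Proof* In the low case, note that the sequence has mean payoff at most $v$ against $\theta$ and $v+G$ against $\theta'$. So at least a fraction $G$ of its rounds are changed, and some interval of $m$ rounds contains at least $Gm$ of them. Their total mass is at least $Gm\,k^{-h}$, as required. From now on $\theta$ is critical or high.

*Step 1: accounting.* Let $u'_t=u(a_t,\theta'(s_t))$, and define a periodic sequence $Y$ by

$$Y_{t+1}-Y_t=u'_t-v-G+\varphi(s_{t+1})-\varphi(s_t).$$

Its increments are bounded by $C$ in absolute value. At an unchanged round the increment is $-\Delta(s_t,a_t)-G<0$. Shift time so that $Y_1=\max Y$. Then round 0 is changed.

Put $\nu=\lfloor h/2\rfloor$ and

$$D_t=Y_1-Y_t\ge0,\qquad Z_t=Y_t-Y_{t-2\nu},\qquad\Lambda_t=\sum_{r=t-h}^{t-1}\big(w(a_r)-u'_r\big)\ge0 .$$

Then $|Z_{t+1}-Z_t|\le C$ and $Z_0\ge-C$. Telescoping gives

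$$\xi(s_t)=Z_t+\Lambda_t+hG+O(1).\tag{6}$$

We identify the positions of $s_t$ with the rounds $t-h,\dots,t-1$, and say that $s_t$ *covers* them. Each unchanged mark of $s_t$ adds at least $\max u-v>0$ to $\Lambda_t$. If $t$ is changed, then (E1) fails, so

$$Z_t+\Lambda_t\le C\sigma\log h.\tag{7}$$

Divide the past into blocks $I_i=\{-(i+1)\nu,\dots,-i\nu-1\}$ for $i\ge0$. The state $s_0$ covers $I_0\cup I_1$. The state of any round in $I_i$ covers $I_{i+1}$.

Let $f_t=(Z_t+M\sigma)_+$, where $M$ is a large constant chosen in Step 2. We will show that the following cannot hold:

$$\sum_{t\in I_i\text{ changed}}f_t^2\le\sigma^2h\qquad\text{for every }i\ge0.\tag{8}$$

*Step 2: one block.* Assume (8). Let $M\sigma\le d\le4h^{0.6}$, and suppose $I_i$ is covered by the state of a changed round $t$ with $Z_t\ge-d$. We claim that $I_i$ contains a changed round and that

$$\frac1\nu\sum_{r\in I_i}Z_r\le-d_i+\frac d2,\qquad\text{where }d_i=\max\Big\{M\sigma,\,-\max_{r\in I_i\text{ changed}}Z_r\Big\}.\tag{9}$$

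No constant in this step depends on $M$. Put $y=d+\sigma\log h\le5h^{0.6}$. By (7), $s_t$ has at most $Cy$ unchanged marks. By (6) and the failure of (E2), it is $x$-regular for $x=K(\log h+\beta(d+C))$. Since $\beta=0$ or $\sigma=1$, we have $x\le\sigma x\le Cy$.

By (R1), every interval of $Cy$ rounds covered by $s_t$ contains a changed mark. As $y=o(\nu)$, every round of $I_i$ is within distance $Cy$ of a changed round of $I_i$.

A changed round $r\in I_i$ satisfies $Z_r\le-d_i+f_r$, by the definition of $d_i$. It also satisfies $f_r\le Cy$, by (7) and $M\sigma\le d$. Since $Z$ has bounded increments,

$$Z_r\le-d_i+Cy\qquad\text{for all }r\in I_i.\tag{10}$$

Most rounds satisfy a better bound. Assign each round of $I_i$ to a nearest mark of $s_t$ inside $I_i$, and let $g_j$ be the number of rounds assigned to mark $j$. Each $g_j$ is at most the sum of two adjacent piece lengths, so (R2) gives

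$$\|g\|_2\le C(\sqrt h+x)\le Ch^{0.6}.$$

By Cauchy–Schwarz, at most $\sqrt{Cy}\,\|g\|_2\le Ch^{0.9}$ rounds are assigned to unchanged marks. For these we use (10). A round $r$ assigned to a changed mark $j$ is within distance $g_j$ of it, so $Z_r\le-d_i+f_j+Cg_j$. Summing, and using Cauchy–Schwarz with (8), we get

$$\sum_{r\in I_i}(Z_r+d_i)\le Ch^{0.9}y+\|g\|_2\,\sigma\sqrt h+C\|g\|_2^2\le C\sigma h+Ch^{0.9}y .$$

The last inequality uses $\sigma x\le Cy$ and $x^2\le Ch^{0.6}y$. After division by $\nu$, the right side is at most $C_2\sigma+C_2h^{-0.1}d$ for a constant $C_2$. Fix $M\ge4C_2$, large enough also that $Z_0\ge-M\sigma$. Then (9) holds for large $h$.

*Step 3: iteration.* Let $\bar D_i$ be the average of $D$ over $I_i$. The left side of (9) equals $\bar D_{i+2}-\bar D_i$. Set $d_{-1}=M\sigma$ and

$$\Phi_i=\bar D_i+\bar D_{i+1}+d_{i-1}.$$

By (6), $\xi(s_0)\ge-C$. Since (E3) fails, every suffix of $s_0$ has excess at most $h^{0.6}$. For $-h\le t<0$ this gives $D_t\le\xi(a_t\cdots a_{-1})+C\le h^{0.6}+C$. Hence $\Phi_0\le4h^{0.6}$.

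Apply Step 2 to $I_0$ with $t=0$ and $d=d_{-1}$, and continue inductively. Each application to $I_i$ with $d=d_{i-1}$ gives

$$\Phi_{i+1}\le\Phi_i-d_{i-1}/2\le\Phi_i-M\sigma/2 .$$

It also supplies a changed round of $I_i$ with $Z\ge-d_i$, whose state covers $I_{i+1}$. Since $d_i\le\Phi_{i+1}\le4h^{0.6}$, the next application is valid. Thus $\Phi_i\to-\infty$, which contradicts $\Phi_i\ge0$. So (8) is false.

*Step 4: conclusion.* Cover a block violating (8) by three intervals of $m$ rounds. One of them contains a set $X$ of changed rounds with $f_t>0$ and $\sum_Xf_t^2\ge\sigma^2h/3$. For $t\in X$, equation (6) gives

$$\xi(s_t)+(M+C)\sigma\ge f_t+hG .$$

In particular $\beta\xi(s_t)\ge-\log h$, so the failure of (E3) shows that $s_t$ is not repetitive.

From its definition, $\psi\ge c\,(\xi/\sigma+M+C)_+^3$. Therefore $\psi(s_t)\ge c\,(f_t/\sigma)^2\,hG/\sigma$, and $\sum_X\psi(s_t)\ge ch^2G/\sigma$. Dividing by $\Psi\le Ch^2W_h/\sigma$ completes the proof. □

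**Lemma 5** *Let $X$ be a set of rounds with non-repetitive states, lying within $m$ consecutive rounds of an action sequence. A burst of length $\ell=2h$ contains one of these states with probability at least*

$$c\min\Big\{1,\ \ell\sum_{t\in X}\pi(s_t)\Big\}.$$

*If $\pi$ is uniform, this holds for every $\ell\ge2h$.*

*Proof* Suppose a window of the burst equals $s_t$ and the window $j$ positions later equals $s_{t'}$, where $t,t'\in X$ and $0\le j\le h-2m$. Compare positions $m,\dots,2m-1$ of the later window, counting from zero. They show that the subwords of $s_t$ of length $m$ starting at $j+m$ and at $t'-t+m$ are equal. Both lie inside $s_t$, which is not repetitive, so $t'=t+j$. The case $j=0$ shows that the states are distinct.

Changing one letter changes $\psi$ by a bounded factor. So each action after the first $h$ has conditional probability at most a constant $\lambda<1$. Given that a window is one of our states, the expected number of our states among the next $h$ windows is therefore at most

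$$\sum_{j\ge1}\lambda^j+hm\lambda^{h/2}\le C .$$

Windows further apart occur only in the uniform case, where they are independent.

Let $S$ count the windows that are among our states. Then $\mu=\mathbb ES=(\ell-h+1)\sum_X\pi(s_t)$ and $\mathbb ES^2\le C\mu+\mu^2$. The claim follows from $\mathbb P(S>0)\ge\mu^2/\mathbb ES^2$. □

*Proof of Theorem 1* The order of $W_h$ is in Lemma 1.

For the lower bound, take an agent with worst-case regret $R$ and apply Lemma 2 to disjoint intervals of $\tau$ rounds. A round visits at most one necklace of $\mathcal F_h$, and if it does, it lies in $U$. Hence

$$\tfrac12N_h\lfloor T/\tau\rfloor\le C(R+h).$$

If $\tau\le T$, this gives $(R+3h)^2\ge cN_hG_hT\ge cW_hT$. If $\tau>T$, then $R+3h\ge T/(2h)\ge c\sqrt{W_hT}$. The term $3h$ is negligible because $T\ge k^{2h}$.

For the upper bound, suppose the opponent has switched with gain $G>0$. By Lemmas 3–5, each probe of Algorithm 1 produces a contradiction with probability at least $chG/W_h$. The expected delay is therefore at most $C(1/\rho+h)W_h/(hG)$.

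Split the regret of each round into the true value minus the model's value, and the model's value minus the payoff. The first part equals $G$ during the delay, so its expected total is at most $C(W_h/(\rho h)+W_h)$. If $G\le0$, it is not positive. By (1), the second part is $O(h)$ per probe and per restart. Relearning costs $O(k^h)$ and returns the correct model. In total the regret is at most

$$C\Big(\rho hT+\frac{W_h}{\rho h}+k^h\Big).\tag{11}$$

Take $\rho h=\sqrt{W_h/T}$. □

## 6 Applications

### 6.1 The iterated prisoner's dilemma

We use the payoffs of [9]: $u(\mathsf C,\mathsf C)=3$, $u(\mathsf C,\mathsf D)=0$, $u(\mathsf D,\mathsf C)=4$ and $u(\mathsf D,\mathsf D)=1$. Rescaling them to $[0,1]$ affects only constants. Here $w(\mathsf C)=3$, $w(\mathsf D)=4$ and $\bar w=7/2$.

Bully always defects and has value 1. Tit for $n$ Tats defects exactly when the last $n$ actions were $\mathsf D$. Against it, constant defection earns 1, and every other cycle splits into pieces $\mathsf D^j\mathsf C$. A piece earns $4j+3$ if $j<n$ and $3n+j$ otherwise. The best mean is at $j=n-1$, so $v=4-1/n$, and $p(\mathsf C)=1/n$ for $n\ge2$. Both assumptions hold for all these strategies.

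**Table 1** Optimal regret against one switch has order $\sqrt{W_hT}$

| Current opponent | Value | Case | Order of $W_h$ |
|---|---|---|---|
| Bully | $1$ | low | $2^h/h$ |
| Tit-for-Tat | $3$ | low | $2^h/h$ |
| Tit for Two Tats | $7/2$ | critical | $2^h/h^{3/2}$ |
| Tit for $n$ Tats, $n\ge3$ | $4-1/n$ | high | $\big(n/(n-1)^{1-1/n}\big)^h/h^{5/2}$ |

The base in the last row is about 1.89 for $n=3$ and about 1.38 for $n=10$.

### 6.2 Repeated switches

Now the opponent starts with an unknown memory-$h$ strategy and switches at most $L\ge1$ times among such strategies. The agent knows $L$.

**Theorem 2** *Suppose the game has a low strategy satisfying assumption 2, as the prisoner's dilemma does. For $h\ge h_1$ and $T\ge Lk^{2h}$, the minimax regret has order*

$$\sqrt{k^hLT/h}\quad\text{for randomized agents,}\qquad\sqrt{k^hLT}\quad\text{for deterministic agents.}$$

In particular, no choice of parameters makes R-max#, with deterministic tie-breaking, minimax optimal.

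*Proof* *Upper bounds.* Learn an initial model with a de Bruijn word. Then run Algorithm 1 with uniform bursts and with $\mathcal E$ the repetitive words. The low-case arguments of Lemmas 3–5 apply to every model, with $k^h/h$ in place of $W_h$ and constants depending only on $k$. This includes a model recorded across a switch.

A contradiction implies a switch since the start of the last relearning, so there are at most $L$ contradictions. The rounds outside relearning form at most $2L+1$ intervals on which the model and the opponent are both constant. The argument for (11) gives regret at most

$$C\big(\rho hT+Lk^h/(\rho h^2)+Lk^h\big).$$

Take $\rho h=\sqrt{Lk^h/(hT)}$.

A deterministic agent can relearn every $\tau$ rounds and follow an optimal cycle in between. Its regret is at most $C(k^hT/\tau+k^h+L\tau)$. Take $\tau=\lceil\sqrt{k^hT/L}\rceil$.

*Lower bounds.* Let $\theta$ be the given low strategy. We first strengthen the one-switch bound for a deterministic agent with worst-case regret $R$. Put $\tau=\lceil4(R+3h)/G_h\rceil$.

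Without a switch, every interval of $\tau$ rounds must visit at least $G_hh/2$ states of every necklace in $\mathcal F_h$. Otherwise the opponent can adopt the responses of $\theta_z$ on only the unvisited states, at the start of the interval. This raises the value by at least $G_h/2$ and is not seen during the interval. The regret would then be at least $G_h\tau/2-3h>R$.

Part 2 of Lemma 2 now gives $chN_h\lfloor T/\tau\rfloor\le C(R+h)$. As in Theorem 1, it follows that $R\ge c\sqrt{k^hT}$.

For either kind of agent, divide time into $\lceil L/2\rceil$ epochs of nearly equal length, each starting with $\theta$. Fix the opponent's choices one epoch at a time. Given the earlier choices, the agent faces a one-switch problem in the current epoch, possibly from a random initial state. Choose the switch that gives the one-switch lower bound there. This uses at most $L$ switches, and adding over epochs proves both claims. □

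### 6.3 Unknown memory length

Suppose the agent knows $\theta$, but knows only that the new strategy has memory at most $\bar h$. A *profile* consists of numbers $r_0>0$ and $r_h\ge r_0$ for $h_1\le h\le\bar h$. It is *achievable* if, for all large $T$, one agent has regret at most $r_0\sqrt T$ without a switch, and at most $r_h\sqrt T$ against every single switch to memory $h$, for each $h$.

Define $n_1=h_1$ and $n_{j+1}=\lceil k^{n_j}/n_j\rceil$. The $j$th *tier* is $P_j=\{h\le\bar h:n_j\le h<n_{j+1}\}$. There are $\Theta(\log^*\bar h)$ nonempty tiers, where $\log^*$ is the iterated logarithm.

**Theorem 3** *Let $\theta$ be low and satisfy assumption 2. Summing over nonempty tiers, put*

$$Q=\sum_j\max_{h\in P_j}\frac{W_h}{r_h}.$$

*Every achievable profile has $r_0\ge cQ$. Conversely, if $r_0\ge Q$, then the profile multiplied by $C$ is achievable. The constants do not depend on $\bar h$.*

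Thus exploration can be shared within a tier, but its costs add across tiers. With regret $O(\sqrt T)$ in the absence of a switch, an agent can guarantee $O(W_h\sqrt T)$ for any one $h$. To cover all $h\le\bar h$ at once, it must lose a factor $\Theta(\log^*\bar h)$, and that factor suffices.

*Proof* *Sufficiency.* Let $\varepsilon_j=\max_{h\in P_j}W_h/(r_h\sqrt T)$ and $\ell_j=2n_{j+1}$. After each round on the optimal cycle, start a uniform burst of length $\ell_j$ with probability $\varepsilon_j/\ell_j$. For each $h\in P_j$, play a uniformly random repetitive word of length $h$ with probability $\varepsilon_j/h^3$. Returning to the cycle takes $h_0$ rounds. At the first contradiction, learn the opponent with memory $\bar h$ and stop probing.

The probes cost at most $CT\sum_j\varepsilon_j=CQ\sqrt T$, and the cost of relearning does not depend on $T$.

Consider a switch to memory $h\in P_j$ with gain $G>0$. We have $2h\le\ell_j\le CW_h$. By Lemmas 3–5, each round on the cycle starts a successful probe with probability at least $c\varepsilon_jG/W_h$. For large $T$, the delay therefore costs at most $CW_h/\varepsilon_j\le Cr_h\sqrt T$.

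*Necessity.* Choose a maximizing $h$ in each tier. Keep the tiers in one residue class modulo 3 that carries at least $Q/3$, and call the chosen lengths $h^{(1)}<h^{(2)}<\cdots$. For $h\in P_j$ we have $N_h\le k^h/h\le n_{j+2}$, while the next chosen length is at least $n_{j+3}$. Hence

$$\sum_iN_{h^{(i)}}/h^{(i+1)}\le C.\tag{12}$$

Apply Lemma 2 to each $h^{(i)}$, obtaining $\tau_i\asymp r_{h^{(i)}}\sqrt T$ and a set $U_i$. The covering argument of that lemma also applies to $U=\bigcup_iU_i$. It gives $\mathbb E|U|\le C(r_0\sqrt T+\bar h)$.

Cut time into intervals of $\tau_i$ rounds. Let $V_i$ count the pairs formed by an interval and a necklace of $\mathcal F_{h^{(i)}}$ visited in it. By Lemma 2, for large $T$,

$$\mathbb EV_i\ge c\sqrt T\,W_{h^{(i)}}/r_{h^{(i)}} .$$

Write $U_{>i}=\bigcup_{l>i}U_l$. The intervals disjoint from $U_{>i}$ contribute at most $|U_i\setminus U_{>i}|$ pairs, and these sets are disjoint for different $i$.

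Every component of $U_{>i}$ has length at least $h^{(i+1)}$. Once $\tau_i\ge h^{(i+1)}$, at most $3|U|/h^{(i+1)}$ intervals meet $U_{>i}$, and each contributes at most $N_{h^{(i)}}$ pairs. By (12), $\sum_iV_i\le C|U|$. Taking expectations, dividing by $\sqrt T$ and letting $T\to\infty$ gives $Q\le Cr_0$. □

## 7 Conclusions and future work

Against opponents that react to the agent's recent actions, the cost of drift exploration is set by the total gain that the necklaces can hide. This is always smaller than the number of states, and exponentially smaller when the current opponent is sufficiently forgiving. Bursts of random play, aimed at actions whose optimistic payoff just matches the current value, obtain that saving.

The results have limits. They are asymptotic in $h$, with unoptimized constants, and do not predict performance at the values $h=1,2$ tested in [9]. We have not addressed computation time. The responses are deterministic, and the corresponding order for noisy responses remains open.

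The opponent also remembers only the agent's actions, which excludes Pavlov. This restriction matters. An opponent that also remembers its own last action could defect until it sees one particular word and cooperate from then on, so a single state could hide a constant gain. Finding the analogue of $W_h$ for those opponents is a natural next step.
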